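# A Short Proof for Active Monotone Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *active monotone classification*, we are given $n$ points in $\mathbb{R}^d$ with hidden binary labels and pay one *probe* for each label revealed. The goal is a monotone classifier whose error is within a factor $1+\epsilon$ of the optimum. The main theorem of Tao and Wang (PODS 2021) says that $O(\frac{w}{\epsilon^2}\log\frac{n}{w}\log n)$ probes suffice with probability at least $1-1/n^2$, where $w$ is the dominance width of the input.

This paper gives a simpler proof of that theorem. On each chain of the input, our algorithm repeatedly takes a majority vote and peels off the top or bottom quarter of the remaining points. To compare two classifiers, the analysis examines only the first peeled block on which they disagree. It needs no induction, and its only external tools are Hoeffding's inequality and Dilworth's theorem. A separate short argument shows that the bound is optimal for constant $\epsilon$ when $w\le n/\log^2 n$.

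**Keywords:** Active Learning; Monotone Classification; Coresets

## 1 INTRODUCTION

An entity-matching system must decide, from several similarity scores, whether two records describe the same object. Raising a score should never turn an acceptance into a rejection, so the decision rule ought to be monotone. Training labels come from human inspection and are expensive. This raises the question of how many labels are needed to find a nearly optimal monotone rule.

### 1.1 Problem Definitions

**Active monotone classification.** Let $P$ be a set of $n$ points in $\mathbb{R}^d$, each with a hidden $label(p)\in\{0,1\}$. Write $p\succcurlyeq q$ if $p$ is at least $q$ in every coordinate. A classifier $h:\mathbb{R}^d\to\{0,1\}$ is *monotone* if $p\succcurlyeq q$ implies $h(p)\ge h(q)$. Let $\mathbb{H}_{mono}$ be the set of such classifiers. For $X\subseteq P$, put

$$err_X(h)=|\{p\in X : h(p)\ne label(p)\}|,\qquad k^*=\min_{h\in\mathbb{H}_{mono}}err_P(h).$$

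A monotone $h$ is *$c$-approximate* if $err_P(h)\le ck^*$. An algorithm sees all coordinates but learns the label of a point only by *probing* it.

> **Problem 1:** Given $P$ and $\epsilon\in(0,1]$, output a $(1+\epsilon)$-approximate monotone classifier using few probes.

The *dominance width* $w$ is the largest number of points of $P$ that are pairwise incomparable under $\succcurlyeq$.

**Math conventions.** As in [10], $\log x$ without a base means $1+\log_2x$.

### 1.2 Previous Results

Tao [8] achieved expected error at most $2k^*$ with $O(w\log\frac nw)$ expected probes. That algorithm repeatedly probes a random point and, according to its label, discards everything above or below it.

Tao and Wang [10] achieved ratio $1+\epsilon$ with high probability. They split $P$ into $w$ chains, build a weighted sample of each, and minimize the weighted error. The difficult part is the treatment of one chain. They estimate the error of every threshold, locate the interval spanned by the thresholds of small estimated error, and recurse into that interval if it exists. One lemma shows that the recursion makes progress. Correctness is a simultaneous induction on three inequalities, two of which involve an unknown offset $\Delta$. The induction treats separately the absence of the interval, the thresholds outside it, and the thresholds inside it. Tao's long version [9] derives the same probing bound from the same offset inequality, formulated as a *relative-comparison coreset*. It also asks whether a factor of $\log n$ can be saved.

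Two other works are close to ours. Ailon, Begleiter, and Ezra [1] estimate *differences* of errors by sampling geometrically growing regions around a pivot classifier, which they improve iteratively. Soltani Moakhar et al. [7] obtain a multiplicative guarantee by pruning candidates until progress stalls. The general bounds in both papers contain the product of the VC dimension and the disagreement coefficient, which here can be $\Omega(w^2)$ [8, 9]. For one chain, [7] needs only $O(\log n\log\frac{\log n}{\delta}+\frac1{\epsilon^2}\log\frac1{\epsilon\delta})$ probes at failure probability $\delta$. This does not settle Problem 1, because thresholds chosen separately on different chains may jointly violate monotonicity.

### 1.3 Our Results

Our main contribution is a new proof of the following statement. Its case $\delta=1/n^2$ is the main theorem (Theorem 2) of [10].

**Theorem 1.** *For any $\epsilon\in(0,1]$ and $\delta\in(0,1)$, there is an algorithm that solves Problem 1 with probability at least $1-\delta$ and makes $O(\frac{w}{\epsilon^2}\cdot\log\frac nw\cdot\log\frac n\delta)$ probes in every run.*

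The proof occupies Sections 2–4.2. It relates to earlier work as follows.

- **What is borrowed.** From [10] we keep the chain decomposition, the weighted sampling of the points discarded from a shrinking interval, and the final minimization. That error differences cancel where two classifiers agree is standard in active learning [2], and it is applied region by region in [1]. Our vote resembles the elimination rule of [8] and the usual repetition trick of noisy binary search.
- **What is simplified.** We never search for the good thresholds, and we are free to discard the optimal one. Each round removes a quarter of the points, with one majority vote choosing the end. Progress is therefore automatic, and there is no stopping test. A single counting argument (Lemma 4) replaces the induction, its three invariants, its cases, and the offset.
- **What is retained.** The coreset guarantee of [9, 10] and the CPU bound of [10, Theorem 3] follow in a few more lines (Section 4.3).

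We also show that the simple algorithm is optimal for constant $\epsilon$, unless $w$ is close to $n$. We are not aware of an earlier proof of this bound.

**Theorem 2.** *Let $n$ be sufficiently large, and let $w\le n/\log^2n$ divide $n$. Suppose that an algorithm returns a 2-approximate classifier with probability at least $1-1/n^2$ on every input of size $n$. Then it makes $\Omega(w\cdot\log\frac nw\cdot\log n)$ probes in expectation on some input in $\mathbb{R}^2$ of size $n$ and width $w$.*

For constant $\epsilon$ and this success probability, the saving sought in [9] is thus impossible. Theorem 2 plays no role in the proof of Theorem 1.

## 2 PRELIMINARIES

**Chains.** A *chain* is a set totally ordered by $\succcurlyeq$. Dilworth's theorem [3] states that a finite partial order of width $w$ can be partitioned into $w$ chains. On a chain $X$, a monotone classifier maps some number of the highest points to 1 and the rest to 0. Hence monotone classifiers have at most $|X|+1$ different restrictions to $X$.

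**Estimation by sampling.** Fix

$$\eta=\frac{\epsilon}{40},\qquad t=\left\lceil\frac{1}{2\eta^2}\ln\frac{8n^2}{\delta}\right\rceil .$$

To *sample* a nonempty set $X\subseteq P$ is to draw $t$ points from it, independently and uniformly with replacement, and probe them. The sample defines

$$est_X(h)=\frac{|X|}{t}\cdot(\text{number of draws that } h \text{ misclassifies}).$$

We call the sample *accurate* if

$$|est_X(h)-err_X(h)|\le\eta|X|\quad\text{for all } h\in\mathbb{H}_{mono}.\tag{1}$$

**Lemma 3.** *A sample of a fixed chain $X\subseteq P$ is inaccurate with probability at most $\delta/(2n)$.*

*Proof.* Hoeffding's inequality [5] states that the average of $t$ independent 0/1 variables differs from its expectation by more than $\eta$ with probability at most $2e^{-2\eta^2t}$. This is at most $\delta/(4n^2)$. Take a union bound over the at most $|X|+1\le2n$ restrictions of $h$ to $X$. □

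## 3 ACTIVE CLASSIFICATION ON A CHAIN

This section proves:

**Lemma 4.** *There is a procedure that, given a nonempty chain $C\subseteq P$, runs for at most $\min\{|C|,\,1+\log_{4/3}|C|\}$ rounds, samples two subsets of $C$ per round, and returns a function $f_C$ with the following property. If all its samples are accurate, then for all $h,h'\in\mathbb{H}_{mono}$,*

$$err_C(h)-err_C(h')\;\le\;f_C(h)-f_C(h')+\frac{\epsilon}{4}\big(err_C(h)+err_C(h')\big).\tag{2}$$

### 3.1 The Rationale

Suppose that at least half the points of a chain $I$ have label 1, and let $B$ be its top quarter. If two classifiers agree on $B$, then $B$ is irrelevant to their comparison. If they disagree, one of them maps a point of $B$ to 0. That classifier must also map the lower three quarters to 0, so it makes at least $|I|/4$ mistakes. Either way, we can afford an estimation error proportional to $\epsilon|I|$ on $B$. We may therefore replace $B$ by a sample and continue with $I\setminus B$.

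### 3.2 The Algorithm

Set $I_1=C$. For $j=1,2,\ldots$, as long as $I_j\neq\emptyset$, perform the following round.

1. **Vote.** Sample $I_j$, and let $b_j$ be a label carried by at least half the draws.
2. **Peel.** Let the *block* $B_j$ consist of the $\lceil|I_j|/4\rceil$ highest points of $I_j$ if $b_j=1$, or the $\lceil|I_j|/4\rceil$ lowest if $b_j=0$. Set $I_{j+1}=I_j\setminus B_j$.
3. **Record.** Sample $B_j$.

Return $f_C=\sum_j est_{B_j}$.

### 3.3 Proof of Lemma 4

Every round removes at least one point. Moreover, if round $j$ takes place, then $1\le|I_j|\le(3/4)^{j-1}|C|$. These two facts give the bound on the number of rounds.

Assume that all samples are accurate. If $h$ and $h'$ agree on $C$, then (2) is trivial. Otherwise, let $B_j$ be the first block on which they disagree. One of the two classifiers, call it $g$, maps some point of $B_j$ to $1-b_j$.

**The classifier $g$ makes many mistakes.** By monotonicity and the position of $B_j$, the classifier $g$ maps all of $I_j\setminus B_j$ to $1-b_j$ as well. So it assigns $b_j$ to at most $|B_j|-1<|I_j|/4$ points of $I_j$. On the other hand, the constant classifier $b_j$ misclassifies at most half the draws from $I_j$. By (1), at least $(\frac12-\eta)|I_j|$ points of $I_j$ have label $b_j$. Hence

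$$err_C(g)\ge\left(\tfrac14-\eta\right)|I_j|\ge|I_j|/5.\tag{3}$$

**Those mistakes pay for the estimation error.** The classifiers $h$ and $h'$ agree on the blocks before $B_j$, so those blocks contribute nothing to $err_C(h)-err_C(h')$ or to $f_C(h)-f_C(h')$. For each remaining block $B_i$, its contributions to these two differences are within $2\eta|B_i|$ of each other, by (1). The remaining blocks partition $I_j$. Together with (3), this gives

$$\big(err_C(h)-err_C(h')\big)-\big(f_C(h)-f_C(h')\big)\le2\eta|I_j|\le10\eta\cdot err_C(g)=\frac\epsilon4\,err_C(g).$$

Since $g\in\{h,h'\}$, inequality (2) follows. □

## 4 ACTIVE CLASSIFICATION IN ANY DIMENSION

### 4.1 The Algorithm

Partition $P$ into chains $C_1,\ldots,C_w$ and run the procedure of Lemma 4 on each. Return a monotone classifier $\hat h$ that minimizes $f=\sum_{i=1}^w f_{C_i}$. The value $f(h)$ depends only on how $h$ classifies the probed points, so a minimizer exists and can be found without further probes.

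### 4.2 Proof of Theorem 1

**Cost.** A round makes at most $2t$ probes. By concavity of the logarithm, the total in every run is at most

$$2t\sum_{i=1}^w\big(1+\log_{4/3}|C_i|\big)\le2tw\Big(1+\log_{4/3}\frac nw\Big)=O\Big(\frac w{\epsilon^2}\cdot\log\frac nw\cdot\log\frac n\delta\Big).$$

**Success probability.** There are at most $n$ rounds in total, and hence at most $2n$ samples. Conditioned on all earlier draws, the set about to be sampled is a fixed chain, so Lemma 3 applies. By a union bound, all samples are accurate with probability at least $1-\delta$.

**Error.** In that event, summing (2) over the chains gives, for all $h,h'\in\mathbb{H}_{mono}$,

$$err_P(h)-err_P(h')\le f(h)-f(h')+\frac\epsilon4\big(err_P(h)+err_P(h')\big).\tag{4}$$

Take $h=\hat h$, and let $h'$ be optimal on $P$. Since $f(\hat h)\le f(h')$, we obtain

$$err_P(\hat h)\le\frac{1+\epsilon/4}{1-\epsilon/4}\,k^*\le(1+\epsilon)k^*.$$

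This proves Theorem 1. □

### 4.3 Coresets and CPU Time

Let $\Sigma$ be the set of points drawn in Step 3, over all rounds and chains. Give a point of block $B$ weight $|B|/t$ for each time it was drawn in that step. Then $f(h)$ is the total weight of the points of $\Sigma$ that $h$ misclassifies.

Put $\Delta=\max_{h'\in\mathbb{H}_{mono}}\{f(h')-(1+\frac\epsilon4)err_P(h')\}$. Whenever (4) holds, every monotone $h$ satisfies

$$\Big(1-\frac\epsilon4\Big)err_P(h)+\Delta\le f(h)\le\Big(1+\frac\epsilon4\Big)err_P(h)+\Delta.$$

The left inequality is a rearrangement of (4), and the right one follows from the definition of $\Delta$. Thus $\Sigma$ is a relative-comparison coreset in the sense of [9].

For the CPU time, take $\delta=1/n^2$. A minimum chain partition, with each chain in sorted order, can be computed in $O(dn^2+n^{2.5})$ time by bipartite matching [4, 6]. Every sampled set is a contiguous piece of a chain, so building $\Sigma$ takes $\tilde O(w/\epsilon^2)$ further time, where $\tilde O$ hides polylogarithmic factors. What remains is one weighted-error minimization over the fully labeled set $\Sigma$, of size $O(\frac w{\epsilon^2}\log\frac nw\log n)$. This recovers Theorem 3 of [10]. The minimization itself takes polynomial time by a minimum cut [10, Theorem 4], a fact that Theorem 1 does not need.

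## 5 BOTH LOGARITHMIC FACTORS ARE NECESSARY

This section proves Theorem 2. Put $m=n/w$ and $q=\lfloor\log_{14}n\rfloor$, so that $2q\le\log n\le\sqrt m$. Let

$$P=\{(im+r,\,-im+r): 1\le i\le w,\ 1\le r\le m\},$$

where $i$ and $r$ are integers. This set consists of $w$ mutually incomparable chains, one for each $i$. We call $r$ the *rank* of a point in its chain. In the *base input* all labels are 1, so a 2-approximate classifier must map all of $P$ to 1.

**One window.** Fix a chain and an integer $s$ with $2q\le s\le m/8$. Let the *window* $W$ consist of the $7s$ points of that chain with ranks in $(s,8s]$. Choose a uniformly random $s$-element subset $R\subseteq W$, and form a *modified input* by changing the labels on $W\setminus R$ to 0.

On the modified input, mapping all of $P$ to 1 has error $6s$. Mapping only the lowest $8s$ points of the chosen chain to 0 has error $2s$. Hence the all-1 answer is not 2-approximate.

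Let $E$ be the event, over the algorithm's random bits, that on the base input it maps all of $P$ to 1 and probes at most $q$ points of $W$. Fix random bits in $E$. The points probed in $W$ all belong to $R$ with probability at least

$$\prod_{a=0}^{q-1}\frac{s-a}{7s-a}\ge14^{-q}\ge\frac1n.$$

When they do, the algorithm behaves on the modified input exactly as on the base input, and therefore fails. Its failure probability is at most $1/n^2$ for each $R$, so $\mathbf{Pr}[E]\le1/n$. On the base input, it consequently probes more than $q$ points of $W$ with probability at least $1-1/n-1/n^2\ge1/2$.

**All windows.** The choices $s=2q\cdot8^\ell$ for $\ell=0,1,\ldots$ give $\lfloor\log_8\frac m{2q}\rfloor\ge\lfloor\log_8\sqrt m\rfloor$ disjoint windows in each chain. By linearity of expectation, the expected cost on the base input is at least

$$w\cdot\lfloor\log_8\sqrt m\rfloor\cdot\frac q2=\Omega\Big(w\cdot\log\frac nw\cdot\log n\Big).\qquad\square$$

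## 6 CONCLUSIONS

The probing bound of Tao and Wang follows from one observation. Majority votes cut a chain into blocks so that, when two classifiers first disagree on a block, one of them has error at least a constant fraction of the total size of that block and all later ones. Ordinary additive estimates on the blocks then give a multiplicative guarantee. At failure probability $1/n^2$, the resulting cost is optimal for constant $\epsilon$ and $w\le n/\log^2n$. We have not determined the optimal cost as $\epsilon$ tends to 0.
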